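\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Debt Spirals in Receding Horizon Games:\\
An All-or-Nothing Law for Recursive Feasibility\\ under Periodic Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Receding horizon games coordinate prosumers who store energy and postpone consumption behind a shared grid connection. We ask how far ahead the prosumers must plan for the game to remain feasible when demand follows a daily cycle. We consider $M$ prosumers with exact forecasts, no terminal set, and $T$-periodic constraints that admit a periodic schedule. For arbitrary battery leakage, we prove that either every horizon longer than $2(T-1)\min\{M,T+1\}$ is recursively feasible under all prices, or no horizon is recursively feasible under any prices. Solving $4T$ linear programs decides which case holds. For $T\geq3$, the threshold is within two time steps of the best worst-case bound. Flexible loads alone, or equally leaky batteries alone, always fall in the first case, but their combination need not. We construct four prosumers who face the same constant tariff and settle their energy debt every midnight, and whose game becomes infeasible within one day for every horizon. On the same instance, cooperative predictive control with a horizon of at least two days stays feasible forever.
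\end{abstract}

\section{Introduction}

A household can relieve a congested feeder by discharging a battery or by postponing consumption. Both actions move load to another hour, at which the feeder may be congested again. A demand-side management (DSM) scheme must therefore avoid creating obligations that the grid cannot serve later.

Hall, Belgioioso, Liao-McPherson and D\"orfler \cite{hall22} proposed to run DSM as a receding horizon game (RHG). Each prosumer has a leaky battery and an energy-debt state, and all share a limit on the aggregate load. Every hour they compute an equilibrium over the next $N$ hours and apply its first step. For symmetric prices, constant data and sufficiently large $N$, \cite[Thm.~1]{hall22} gives practical stability and recursive feasibility.

Load shifting is useful, however, because demand varies over the day, as it does in the simulations of \cite{hall22}. With daily peaks and daily repayment deadlines, one prosumer may be able to repay only because another borrows, who later relies on a third. Such a chain can reach beyond the horizon. We ask how many days the prosumers must look ahead to be sure of meeting their obligations, and whether any number of days is enough.

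We answer this for $M$ prosumers with $T$-periodic constraints that admit a periodic schedule. Let
\begin{equation}\label{eq:Lambda}
\Lambda=2(T-1)\min\{M,T+1\}.
\end{equation}
The paper makes three contributions.
\begin{enumerate}
\item[(i)] We prove that if the RHG is recursively feasible for some horizon and some prices, then it is so for all $N>\Lambda$ and all prices. For hourly data, either 48 days suffice or nothing does, whatever the population, capacities and leakage rates. We give an exact linear programming test, and show that it is passed whenever all stores leak at the same rate.
\item[(ii)] We show that debt, which does not leak, and batteries, which do, can combine into a \emph{debt spiral}. In an explicit instance, self-interested prosumers enter the spiral for every horizon, while cooperative model predictive control (MPC) with $N\geq2T$ avoids it.
\item[(iii)] For every $M$ and $T\geq3$, we give an instance with ideal batteries and staggered deadlines in which no horizon $N\leq\Lambda-2$ is recursively feasible.
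\end{enumerate}

Later guarantees for RHGs treat input constraints only \cite{hall26,tatarenko}, use terminal ingredients \cite{benenati,patra}, or rely on a turnpike property \cite{hall26b}. Salizzoni et al.\ \cite{salizzoni} show that long horizons need not stabilize unconstrained linear-quadratic games. Our failure concerns hard constraints, and it occurs under the symmetric prices that make the game of \cite{hall22} a potential game. In MPC, finite determination of invariant sets \cite{gilbert} and its link to recursive feasibility \cite{kerrigan,boccia} are classical, and a given horizon can be tested by bilevel programming \cite{lofberg}. These results give no data-independent horizon beyond which searching is futile. Periodic economic MPC without terminal conditions \cite{schwenkel} uses controllability assumptions that we do not make. Forecast horizons for storage \cite{prat} concern the optimality of the first decisions. The closest mathematical work is Orlin's flow--cut duality for infinite-horizon networks without gains \cite{orlin}, and Murota's study of the ranks of powers of a bimatroid \cite{murota}, which suggested Proposition~\ref{prop:test}. With unequal leakage, cuts no longer suffice. We work with real-valued shadow prices and use the lattice method of Topkis \cite{topkis}.

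\textit{Notation}: Let $\Z_N=\{0,\dots,N-1\}$ and let $\one$ be the all-ones vector. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum. Time $jT+\tau$ with $\tau\in\Z_T$ is called hour $\tau$ of day $j$.

\section{Modelling}

We use the model of \cite{hall22}, with prosumers $v\in\{1,\dots,M\}$.

\subsection{Batteries and energy debt}
Prosumer $v$ chooses its consumption $e_t^v$ and charging power $s_t^v$. Its shift state $\zeta^v_t$, which is negative when it is in debt, and its charge $q_t^v$ obey
\begin{equation}\label{eq:dyn}
\zeta^v_{t+1}=\zeta^v_t+e^v_t-e^{v,\mathrm{ref}}_t,\qquad
q^v_{t+1}=\alpha^vq^v_t+s^v_t,
\end{equation}
with $\alpha^v\in(0,1]$. The efficiency $\beta^v>0$ of \cite{hall22} has been absorbed into the unit of $q^v$, which only rescales bounds and weights. We call the $2M$ components of the joint state $x_t=(\zeta^v_t,q^v_t)_v$ \emph{stores}. The \emph{retention factor} of a store is $1$ for a debt and $\alpha^v$ for a battery. The local constraints are
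\begin{subequations}\label{eq:local}
\begin{gather}
\underline\zeta^v_t\leq\zeta^v_t\leq\bar\zeta^v_t,\qquad 0\leq q^v_t\leq\bar q^v,\label{eq:state}\\
\underline e^v\leq e^v_t\leq\bar e^v,\qquad \underline s^v\leq s^v_t\leq\bar s^v .
\end{gather}
\end{subequations}
A store is \emph{absent} if its two bounds in \eqref{eq:state} coincide at all times, and \emph{present} otherwise.

\subsection{Grid limits}
Given the generation $g^v_t\geq0$ and the passive load $L^{\mathcal P}_t$, the individual and aggregate loads satisfy
\begin{subequations}\label{eq:grid}
\begin{align}
l^v_t&=e^v_t+s^v_t-g^v_t\in[0,\bar l^v],\\
L_t&=L^{\mathcal P}_t+\textstyle\sum_v l^v_t\in[\underline L_t,\bar L_t].
\end{align}
\end{subequations}
All bounds are finite.

\begin{assumption}\label{as:per}
The data in \eqref{eq:dyn}--\eqref{eq:grid} are $T$-periodic in $t\in\Z$, and \eqref{eq:dyn}--\eqref{eq:grid} have a $T$-periodic solution.
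\end{assumption}

The second requirement holds as soon as some trajectory is feasible forever: average its shifts by multiples of $T$ and take a limit point. We fix one periodic solution, call it the \emph{reference schedule}, and mark it by a hat. Deviations from it carry a $\Delta$, as in $\Delta x_t=x_t-\hat x_t$.

\subsection{Prosumer costs}
The stage cost of prosumer $v$ is
\begin{equation}\label{eq:cost}
(\rho^v_{1,t}L_t+\rho^v_{2,t})\,l^v_t+\gamma^v_{1,t}(\zeta^v_t)^2+\gamma^v_{2,t}(q^v_t)^2 .
\end{equation}
A \emph{tariff} is any choice of the positive coefficients $\rho$ and $\gamma$. It is \emph{symmetric} if they do not depend on $v$. Unless stated otherwise, tariffs need be neither symmetric nor periodic.

\section{Game-theoretic MPC}

\subsection{Problem formulation}
An \emph{$N$-step plan} from $x_t$ consists of inputs at times $t,\dots,t+N-1$ and states at times $t,\dots,t+N$ that satisfy \eqref{eq:dyn}--\eqref{eq:grid}. Let $\K^N_t$ be the set of states from which such a plan exists. These polytopes shrink as $N$ grows. By compactness, $\K^\infty_t=\bigcap_N\K^N_t$ is the set of states from which the constraints can be met forever. Prosumer $v$ controls its own part $z^v$ of a plan $z$ and pays the sum $J^v(z)$ of its $N$ stage costs.

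\subsection{Solution concept}
Let $F=(\nabla_{z^v}J^v)_v$. A plan $z^*$ is a variational generalized Nash equilibrium (v-GNE) if
\begin{equation}\label{eq:VI}
F(z^*)^\top(z-z^*)\geq0
\end{equation}
for all plans $z$ from the same state. The plans form a compact convex set and $F$ is continuous, so a v-GNE exists if and only if $x_t\in\K^N_t$ \cite[Cor.~2.2.5]{facchinei}. We do not assume uniqueness.

\subsection{Implementation}
At each time, the RHG applies the first input of a v-GNE. It is \emph{recursively feasible} if, for every $t$, every $x_t\in\K^N_t$ and every v-GNE, the next state lies in $\K^N_{t+1}$. \emph{Cooperative MPC} instead applies the first input of a plan that minimizes $\sum_vJ^v$.

\section{Recursive Feasibility}

We first show that two numbers reveal whether a longer horizon removes any state from $\K^N_t$. The \emph{energy range} $I^N_t=\{\one^\top x: x\in\K^N_t\}$ is an interval whose endpoints are the values of two linear programs over plans.

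\begin{prop}\label{prop:test}
Under Assumption~\ref{as:per}, for all $t$ and $0\leq N\leq N'<\infty$,
\[
\K^N_t=\K^{N'}_t\quad\Longleftrightarrow\quad I^N_t=I^{N'}_t .
\]
\end{prop}
\begin{proof} See Appendix~\ref{ap:test}. \end{proof}

The main result states that this comparison is needed at one horizon only.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:per}, with $\Lambda$ as in \eqref{eq:Lambda}, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\K^\Lambda_t=\K^\infty_t$ for all $t$. The RHG is recursively feasible for every $N\geq\Lambda+1$ and every tariff.
\item[(b)] For every $N$ there is a $t$ with $\K^N_t\neq\K^\infty_t$. The RHG is not recursively feasible for any horizon or tariff.
\end{enumerate}
Case (a) holds if and only if $I^\Lambda_t=I^{\Lambda+1}_t$ for all $t\in\Z_T$. It holds whenever all present stores have the same retention factor.
\end{theorem}
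\begin{proof} See Appendix~\ref{ap:main}. \end{proof}

The test consists of $4T$ linear programs of size polynomial in $M$ and $T$. The last statement covers ideal batteries with flexible loads, flexible loads without batteries, and equally leaky batteries without flexible loads. In case (a), the guarantee holds for any rule that applies the first step of a feasible plan, so the equilibrium need not be computed exactly.

Case (b) is certified by a strict inequality between values of linear programs. Such values depend continuously on the right-hand sides. Hence (b) persists under all small changes of the bounds and profiles that preserve Assumption~\ref{as:per}.

\begin{remark}
Constant data correspond to $T=1$ and $\Lambda=0$. The reference input then multiplies each component of $\Delta x_t$ by its retention factor, which preserves \eqref{eq:state}. Thus (a) holds and every horizon is recursively feasible. The question addressed here arises only when the data vary.
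\end{remark}

\section{Worst-case Studies}

We now show that case (b) occurs and that $\Lambda$ is nearly optimal. Both instances are constructed for this purpose and are not calibrated to measured data.

\subsection{A debt spiral}
Case (b) only asserts that some initially feasible state leads to failure. The next result is stronger, because the prosumers start on a schedule that they could follow forever.

\begin{theorem}\label{thm:spiral}
Let $T\geq5$ and $\alpha\in(0,1)$ satisfy $\theta:=\alpha^{T-3}>1/2$. Fix $0\leq\eta<(\alpha-\theta)/4$ and any constant symmetric tariff. There are four prosumers satisfying Assumption~\ref{as:per}, with $\alpha^v=\alpha$, with common debt bounds that enforce $\zeta^v_t=0$ for $t\in T\Z$, and with a constant limit $\bar L=\hat L_t+\eta$, such that, starting from $\hat x_0$:
\begin{enumerate}
\item[(i)] for every $N\geq1$ and every choice of v-GNEs, the RHG is infeasible at some time $t\leq T$;
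\item[(ii)] for every $N\geq2T$, cooperative MPC is feasible at all times.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{ap:spiral}. \end{proof}

The mechanism is easiest to see for $\eta=0$. Prosumer 1 borrows an amount $a$ at hour $0$ and must repay it at hour $T-2$. The grid is full then, so battery 3 has to supply the energy, for which it must charge $a/\theta$ at hour $1$. Prosumer 2 makes room by borrowing $a/\theta$. Its repayment at hour $T-1$ is supplied by battery 4, which needs $\alpha a/\theta$ just after midnight. Prosumer 1 makes room by borrowing again.

Every debt is settled on time, yet the amount borrowed grows by at least the factor $\alpha/\theta>1$ each day. For $T=24$ and the value $\alpha=0.9^{1/24}$ used in \cite{hall22}, this is about $9\%$. Leakage acts as interest because battery 3 is charged \emph{before} the repayment that it covers.

The prosumers enter the spiral because their marginal prices $\rho_1(L_t+l^v_t)+\rho_2$ depend on their own loads. In the construction, each transfer lowers its owner's peak load and is privately profitable. The equilibrium therefore borrows as much as the horizon allows, and one further day of look-ahead shows that this was too much. A planner sees that the round trip wastes energy. The theorem concerns feasibility and gives no lower bound on the size of the overload.

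\subsection{A debt relay}
Without leakage there is no spiral, but a shortfall can be passed from one prosumer to the next for weeks.

\begin{theorem}\label{thm:sharp}
For every $M\geq1$ and $T\geq3$ there is an instance satisfying Assumption~\ref{as:per}, with all $\alpha^v=1$ and prosumer-specific settlement hours, such that:
\begin{enumerate}
\item[(i)] the RHG is not recursively feasible for any $N\leq\Lambda-2$ and any tariff;
\item[(ii)] under a suitable symmetric $T$-periodic tariff, the RHG started from $\hat x_0$ becomes infeasible for every $N<2(T-1)\min\{M,T\}$, and also for $N=\Lambda$ if $M\leq T/2$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{ap:sharp}. \end{proof}

The threshold $\Lambda+1$ is thus exact for $M\leq T/2$ and within two steps of exact otherwise. For ten prosumers and hourly sampling, as in \cite{hall22}, a horizon of $461$ hours works whenever any horizon does, and $460$ hours can fail.

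\section{Conclusion}

For periodic constraints that admit a periodic schedule, the DSM game of \cite{hall22} is recursively feasible either for all horizons beyond an explicit threshold or for none. The second case requires unequal retention factors, which is what flexible loads and real batteries provide when they share a feeder. Symmetric prices and midnight settlement do not exclude it. When the test reports this case, recursive feasibility requires a change of the constraints, such as a terminal set. Extending the dichotomy to uncertain forecasts remains open.

\appendices

\section{Proof of Proposition~\ref{prop:test}}\label{ap:test}

\emph{1. Network.} For each time $k$, introduce a coupling node, a meter node for each prosumer, and a node for each store. Add a single ground node. Each deviation is the flow $f_a$ on an arc $a$:
\begin{itemize}
\item $\Delta L_k$ runs from the ground to the coupling node;
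\item $\Delta l^v_k$ runs from the coupling node to meter $v$;
\item $\Delta e^v_k$ and $\Delta s^v_k$ run from meter $v$ to its debt node and its battery node, respectively;
\item each component of $\Delta x_k$ runs from its store node at time $k-1$ to its store node at time $k$.
\end{itemize}
The gain $\mu_a$ is the retention factor for the last type of arc and $1$ otherwise. The equations in \eqref{eq:dyn} and \eqref{eq:grid} say that, at each node other than the ground, the sum of $\mu_af_a$ over entering arcs equals the sum of $f_a$ over leaving arcs. The inequalities say that $f_a\in[\underline f_a,\bar f_a]$, an interval containing $0$. Hence
\[
h_a(r)=\max\{\underline f_ar,\bar f_ar\}
\]
is convex, positively homogeneous and nonnegative.

\emph{2. Duality.} Let $V_t$ consist of all nodes at times $k\geq t$ and the store nodes at time $t-1$. We call the latter the \emph{boundary}. For a finitely supported $y:V_t\to\mathbb R$, with $y=0$ at the ground, define
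\[
\Phi_t(y)=\sum_a h_a\big(y_{\mathrm{tail}(a)}-\mu_a\,y_{\mathrm{head}(a)}\big),
\]
where $a$ ranges over the arcs whose head has time at least $t$. Let $Y^N_t(p)$ be the set of $y$ that equal $p$ on the boundary and vanish at all times $k\geq t+N$. Dualize the node equations with multipliers $-y$. The primal problem is feasible and bounded, so linear programming duality gives
\begin{equation}\label{eq:dual}
W^N_t(p):=\max_{x\in\K^N_t}p^\top(x-\hat x_t)=\min_{y\in Y^N_t(p)}\Phi_t(y).
\end{equation}
Since $h_a$ is convex and $\mu_a>0$, each term of $\Phi_t$ is submodular. Therefore
\begin{equation}\label{eq:sub}
\Phi_t(y\wedge y')+\Phi_t(y\vee y')\leq\Phi_t(y)+\Phi_t(y').
\end{equation}
Taking $y'=0$ shows that, for $p\geq0$, the minimum in \eqref{eq:dual} is attained at some $y\geq0$. Replacing each $h_a(r)$ by $h_a(-r)$ preserves all these properties. Every argument for $p\geq0$ thus has a mirror image for $p\leq0$.

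\emph{3. Comparison.} One implication is trivial. For the other, drop the index $t$ and suppose $W^N(\pm\one)=W^{N'}(\pm\one)$. Let $0\leq p\leq\one$, and take nonnegative minimizers $y\in Y^{N'}(p)$ and $y'\in Y^N(\one)$. Then $y\wedge y'\in Y^N(p)$ and $y\vee y'\in Y^{N'}(\one)$, so \eqref{eq:sub} gives
\[
W^N(p)+W^{N'}(\one)\leq W^{N'}(p)+W^N(\one).
\]
By homogeneity, $W^N(p)\leq W^{N'}(p)$ for all $p\geq0$, and likewise for all $p\leq0$. For general $p$, use \eqref{eq:sub} with $y'=0$ and then the sublinearity of $W^N$:
\begin{align*}
W^{N'}(p)&\geq W^{N'}(p\vee0)+W^{N'}(p\wedge0)\\
&\geq W^{N}(p\vee0)+W^{N}(p\wedge0)\geq W^N(p).
\end{align*}
These are support functions, so $\K^N_t\subseteq\K^{N'}_t$. The reverse inclusion always holds. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

In Steps 1--4 we assume that $\K^N_t=\K^\infty_t$ for some $N$ and all $t$, and deduce that $\K^\Lambda_t=\K^\infty_t$. Call a finitely supported $y$ on $V_t$ \emph{optimal} if it minimizes $\Phi_t$ among all finitely supported vectors with its boundary values. Positive multiples of optimal vectors are optimal. We use two further facts.
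\begin{enumerate}
\item[(F1)] If $y,y'$ are optimal with boundary values $p\leq p'$, then $y\wedge y'$ is optimal. This follows from \eqref{eq:sub}, because $\Phi_t(y\vee y')\geq\Phi_t(y')$.
\item[(F2)] If $y$ is optimal on $V_{t-1}$, then its restriction to $V_t$ is optimal. Replacing that restriction by another optimal vector with the same boundary values preserves optimality. Both claims hold because $\Phi_{t-1}-\Phi_t$ involves only nodes at times before $t$.
\end{enumerate}

\emph{1. Least supports.} By assumption, $W^{N'}_t(\one)$ is constant for $N'\geq N$. So there is a nonnegative optimal vector with boundary $\one$. Choose one, $y^t$, whose support $S_t$ has the fewest elements. By (F1), $S_t$ is contained in the support of every other such vector. It is therefore unique, and periodicity implies that $S_{t+T}$ is $S_t$ delayed by $T$.

\emph{2. Nesting.} For large $C$, (F1) shows that $y^{t-1}|_{V_t}\wedge Cy^t$ is optimal, with the boundary values of $y^{t-1}|_{V_t}$. By (F2) and the minimality of $S_{t-1}$, we get $S_{t-1}\cap V_t\subseteq S_t$. By induction,
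\begin{equation}\label{eq:nest}
S_r\cap V_t\subseteq S_t\qquad\text{for all }r\leq t.
\end{equation}
Let $D_t=S_t\setminus S_{t-1}$. Then $D_t$ cannot contain both a node $w$ and its delay by $jT$ with $j\geq1$. Indeed, if the delayed node lies in $S_t$, then $w\in S_{t-jT}$, and \eqref{eq:nest} gives $w\in S_{t-1}$.

\emph{3. Every component of $D_t$ meets the boundary.} Connectivity refers to the arcs in $\Phi_t$, with directions ignored and the ground removed. Suppose that a component $G$ of $D_t$ contains no boundary node. Put $y=y^t$ and $y'=Cy^{t-1}|_{V_t}$, with $C$ so large that $y'\geq y$ outside $D_t$. Both vectors are optimal, and $y'=0$ on $D_t$. Exchange their values on $G$, obtaining $\tilde y$ from $y$ and $\tilde y'$ from $y'$.

An arc with both ends or neither end in $G$ contributes the same total to $\Phi_t(\tilde y)+\Phi_t(\tilde y')$ as to $\Phi_t(y)+\Phi_t(y')$. If an arc has exactly one end in $G$, its other end is outside $D_t$. At both ends we then have $\tilde y=y\wedge y'$ and $\tilde y'=y\vee y'$, so its contribution does not increase. Hence
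\[
\Phi_t(\tilde y)+\Phi_t(\tilde y')\leq\Phi_t(y)+\Phi_t(y').
\]
The boundary values are unchanged, so $\tilde y$ is optimal. Its support is $S_t\setminus G$, which contradicts Step~1.

\emph{4. Counting.} Let $w\in S_t$. By Step~1, $w\notin S_r$ for all sufficiently negative $r$. Let $r\leq t$ be the least index with $w\in S_r$, so that $w\in D_r$. By Step~3, a simple path in $D_r$ joins a node at time $r-1$ to $w$. By Step~2, this path contains at most $T$ coupling nodes and at most $T$ nodes of each store.

The path can pass between prosumers only through a coupling node, so it meets at most $\min\{M,T+1\}$ prosumers. It uses at most $T-1$ arcs of each of their two stores. Only store arcs change the time, each by one step. Thus $w$ has time at most $r-1+\Lambda\leq t-1+\Lambda$.

It follows that $y^t\in Y^\Lambda_t(\one)$, so $W^{N'}_t(\one)=W^\Lambda_t(\one)$ for all $N'\geq\Lambda$. The same holds for $-\one$. Proposition~\ref{prop:test} gives $\K^\Lambda_t=\K^\infty_t$.

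\emph{5. Closed loop and test.} Steps 1--4 show that exactly one of the two statements about sets in (a) and (b) holds. In case (a), the first step of any plan with $N\geq\Lambda+1$ leads to $\K^{N-1}_{t+1}=\K^N_{t+1}$. Conversely, a recursively feasible RHG generates an infinite feasible trajectory from every point of $\K^N_t$. This implies $\K^N_t=\K^\infty_t$ for all $t$, which is impossible in case (b).

By Proposition~\ref{prop:test} and periodicity, the test is passed if and only if $\K^\Lambda_t=\K^{\Lambda+1}_t$ for all $t$. This is clearly necessary for (a). It is also sufficient, since every point of $\K^\Lambda_t$ then has a feasible successor in $\K^\Lambda_{t+1}$.

\emph{6. Equal retention factors.} The store arcs of an absent store have $h_a\equiv0$, so we may give all stores the same factor $\alpha$. Let $y\geq0$ be finitely supported with boundary $\one$. Put $u_w=\alpha^{k-t+1}y_w$ for each node $w$ at time $k$. Then
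\[
\Phi_t(y)=\sum_{k\geq t}\alpha^{-(k-t)}\varphi_k(u).
\]
Here $\varphi_k$ sums $h_a(u_{\mathrm{tail}(a)}-u_{\mathrm{head}(a)})$ over the arcs with head at time $k$, with weight $1$ for store arcs and $1/\alpha$ for the others. Each such term is the integral over $\lambda>0$ of its value at the indicator of $\{u>\lambda\}$. For some $\lambda\in(0,1)$, this indicator therefore costs no more than $u$, and it has boundary $\one$. So we may assume that $u$ is binary.

Suppose that $u$ has the same nonzero pattern on the store nodes at two times $k<k'$ with $k\equiv k'\pmod T$. Delete the times $k+1,\dots,k'$ and advance the remainder by $k'-k$. The cost does not increase, because the $\varphi_k$ are periodic and nonnegative and the weights $\alpha^{-(k-t)}$ are nondecreasing. If the pattern is zero at some time, we may set all later values to zero. After finitely many such operations, $u$ vanishes from time $t+4^MT$ on.

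Hence $W^N_t(\one)$, and likewise $W^N_t(-\one)$, is constant for $N\geq4^MT$. Proposition~\ref{prop:test} excludes (b). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:spiral}}\label{ap:spiral}

\emph{1. Data.} Let $H\geq2$ be a constant chosen below, and let $E=H+1$. All four prosumers have $l\in[0,H]$, $e\in[E,E+1]$ and $\zeta\in[-1,0]$, with $\zeta=0$ required at hour $0$. Set $L^{\mathcal P}=2$, $\underline L=1$ and $\bar L=H+2+\eta$. The reference schedule has $\hat e=e^{\mathrm{ref}}$ and $\hat\zeta=0$. The remaining data are as follows.
\begin{itemize}
\item Prosumers 1 and 2 have $\bar q=0$. Their $e^{\mathrm{ref}}$ is $E+1$, except that it is $E$ at hour $T-2$ for prosumer 1 and at hour $T-1$ for prosumer 2.
\item Prosumer 3 has $e^{\mathrm{ref}}\equiv E$, $\bar q=Q:=\sum_{i=1}^{T-3}\alpha^{-i}$ and $s\in[-1,Q]$. Its reference input is $(1-\alpha)Q$ at hour $0$, $-1$ at hours $1,\dots,T-3$, $0$ at hour $T-2$, and $Q$ at hour $T-1$. Thus $\hat q_0=\hat q_1=Q$ and $\hat q_{T-2}=\hat q_{T-1}=0$.
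\item Prosumer 4 has $e^{\mathrm{ref}}\equiv E$, $\bar q=1$ and $s\in[-1,1]$. Its reference charge is $0$ at hour $1$ and $1$ at all other hours.
\end{itemize}
At each hour one prosumer, the \emph{heavy} one, has $\hat l=H$, and the others have $\hat l=0$. The heavy prosumer is 1 at hour $0$, 2 at hour $1$, 3 at hours $2,\dots,T-2$, and 4 at hour $T-1$. We realize these loads by setting $g=\hat e+\hat s-\hat l\geq0$. Assumption~\ref{as:per} holds with $\hat L_t=H+2$, and the bound $\underline L$ is never active.

\emph{2. Plans from $\hat x_0$.} The heavy prosumer can only lower its load, and the others can only raise theirs. The debts of prosumers 3 and 4 stay at zero, since $\Delta e\geq0$ and $\zeta\leq0$.

Prosumer 1 may borrow $a_j\in[0,1]$ at hour $0$ of day $j$. At hours other than $0$ and $T-2$, it has $0\leq\Delta l=\Delta e\leq0$. It must therefore repay $a_j$ at hour $T-2$. Similarly, prosumer 2 may borrow $b_j\in[0,1]$ at hour $1$ and repays it at hour $T-1$.

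If a battery has $\Delta q_k\geq0$, $\Delta s_k\geq0$ and $\hat q_{k+1}=\bar q$, then $\Delta q_k=\Delta s_k=0$. This applies to prosumer 3 at hours $T-1$ and $0$, and to prosumer 4 at hours $1,\dots,T-2$. Prosumer 3 may charge an extra $c_j\in[0,1/\theta]$ at hour $1$, where $1/\theta=Q-\hat q_2$. At hours $2,\dots,T-3$, its load and rate limits force $\Delta s=0$. It must therefore discharge an extra $\theta c_j$ at hour $T-2$. Prosumer 4 may draw $d_j\in[0,1]$ less at hour $T-1$, and it then draws $\alpha d_j$ more at the next hour.

With $b_{-1}=c_{-1}=d_{-1}=0$, the aggregate limits at hours $0$, $1$, $T-2$ and $T-1$ read
\begin{equation}\label{eq:chain}
\begin{aligned}
\alpha d_{j-1}&\leq a_j+\eta, & c_j&\leq b_j+\eta,\\
a_j&\leq\theta c_j+\eta, & b_j&\leq d_j+\eta .
\end{aligned}
\end{equation}
Conversely, all values in the stated ranges that satisfy \eqref{eq:chain} are feasible.

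A finite plan retains the variables and constraints of the hours that it covers. It has extra freedom only in its last hour, where the constraints of the following hour are missing. If this is hour $T-2$ of day $j$, prosumer 1 may keep a debt $\kappa\in[0,a_j]$, and prosumer 3 may keep an extra charge $r\geq0$. If it is hour $0$, prosumer 4 may take an extra charge $r\geq0$. The owner's last load then changes by $-\kappa$ or $+r$.

\emph{3. The equilibrium at time $0$.} Below, $O(\cdot)$ hides constants independent of $H$ and $N$. On all plans, the marginal price $\rho_1(L_k+l^v_k)+\rho_2$ is $2\rho_1H+O(1)$ for the heavy prosumer and $\rho_1H+O(1)$ for the others. Each variable affects at most $T$ states, and these are bounded independently of $H$. The derivative of the owner's cost is therefore $\sigma\rho_1H+O(1)$, where:
\begin{itemize}
\item $\sigma\leq-1$ for $a_j$, $b_j$, $d_j$ and $\kappa$;
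\item $\sigma=1-2\theta<0$ for $c_j$, if the plan covers hour $T-2$ of day $j$;
\item $\sigma\geq1$ for $r$ and for any other $c_j$.
\end{itemize}
Take $H$ so large that each derivative has the sign of its $\sigma$.

Let $n=\lfloor N/T\rfloor$ and define a plan $z^\circ$ as follows. On the incomplete day $n$, set $a_n=b_n=\kappa=1$ and $r=0$, as far as these variables occur. Set $c_n=1+\eta$ if hour $T-2$ of that day is covered, and $c_n=0$ otherwise. For $j=n-1,\dots,0$, using $a_n=1$ even if day $n$ is empty, set
\begin{align*}
d_j&=\min\{1,(a_{j+1}+\eta)/\alpha\}, & b_j&=\min\{1,d_j+\eta\},\\
c_j&=b_j+\eta, & a_j&=\theta c_j+\eta .
\end{align*}
This plan is feasible because $\theta(1+\eta)+\eta<1$. By backward induction in \eqref{eq:chain}, it simultaneously maximizes every variable with $\sigma<0$. It also minimizes every variable with $\sigma>0$. Inserting $z=z^\circ$ in \eqref{eq:VI} shows that every v-GNE equals $z^\circ$.

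\emph{4. Proof of (i).} By Step~3, the RHG applies the largest value of $a_0$ that occurs in an $N$-step plan. This value is the $n$-th iterate $\psi^n(1)$ of
\[
\psi(a)=\theta\big(\min\{1,(a+\eta)/\alpha+\eta\}+\eta\big)+\eta .
\]
We have $\psi(1)\leq\theta+2\eta<1$. For $0\leq a\leq\theta+2\eta$,
\[
(a+\eta)/\alpha+\eta\leq(\theta+4\eta)/\alpha<1 .
\]
On this interval $\psi$ is thus strictly increasing and smaller than $\psi(1)$. Hence $\psi^n(1)$ is strictly decreasing in $n$.

Suppose that the game were feasible at times $0,\dots,T$. The first $T$ applied inputs, followed by a plan at time $T$, would form an $(N+T)$-step plan with $a_0=\psi^n(1)$. But every such plan has $a_0\leq\psi^{n+1}(1)$, a contradiction.

\emph{5. Proof of (ii).} We show by induction on time that all variables applied by cooperative MPC satisfy
\begin{equation}\label{eq:caps}
c_j=0,\quad a_j\leq\eta,\quad d_j\leq\tfrac{2\eta}{\alpha},\quad b_j\leq\tfrac{2\eta}{\alpha}+\eta .
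\end{equation}
These caps are below $1$. If the past variables obey them, setting all future variables to their caps satisfies \eqref{eq:chain} forever. The current problem is then feasible.

Consider an optimal plan computed during day $j$, joined to the past trajectory. Since $N\geq2T$, it covers day $j+1$ completely. By \eqref{eq:chain}, it suffices to show that $c_j=c_{j+1}=0$.

Otherwise, let $i\in\{j,j+1\}$ be the first index with $c_i>0$. Set $c_i$ to zero, and lower $a_i$, $d_{i-1}$ and $b_{i-1}$ to their caps if they exceed them. No past variable changes. The constraints \eqref{eq:chain} still hold, because $c_{i-1}=0$. By \eqref{eq:chain}, each of the three reductions is at most $\theta c_i/\alpha$. The total energy drawn therefore falls by at least
\[
(1-\theta)c_i-(1-\alpha)\theta c_i/\alpha=(1-\theta/\alpha)\,c_i .
\]
The joint bill $(\rho_1L_k+\rho_2)(L_k-2)$ has derivative $2\rho_1H+O(1)$ in $L_k$. So $\sum_vJ^v$ falls by at least
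\[
\big(2\rho_1H(1-\theta/\alpha)-O(1)\big)\,c_i .
\]
This is positive once $H$ is large enough, independently of $N$, which contradicts optimality. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sharp}}\label{ap:sharp}

\emph{1. Data.} Let $m=\min\{M,T\}$, $t_0=0$ and $t_v=t_{v-1}+2T-2$ for $v=1,\dots,m$. If $T$ is even and $m>T/2$, shorten the step $v=T/2$ to $2T-3$. Then $t_0,\dots,t_{m-1}$ are distinct modulo $T$, and $t_m\geq2(T-1)m-1$. If $M\leq T/2$, then $t_m=\Lambda$.

We use prosumers $1,\dots,m$. If $M>T$, we also use one further prosumer, relabelled $0$, with $t_{-1}=-(2T-2)$. Any others have absent stores and zero load, and are ignored.

Prosumer $v$ has the local hour $\tau=(t-t_{v-1})\bmod T$ and the bounds
\[
\zeta\in[-1,0],\ \ e\in[3,4],\ \ q\in[0,2],\ \ s\in[-2,1],\ \ l\in[0,1],
\]
with $\zeta=0$ required at $\tau=0$. Let $\hat\zeta=0$, and let $\hat e=e^{\mathrm{ref}}$ be $4$ at $\tau=0$ and $3$ otherwise. Let $\hat s$ be $1$ at $\tau\in\{T-1,0\}$, $-2$ at $\tau=T-2$, and $0$ otherwise. The reference battery is empty at $\tau=T-1$, so it holds at least $1$ at all other hours.

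Put $R(t)=v$ if $t\equiv t_{v-1}\pmod T$ for some $v\in\{1,\dots,m\}$, and $R(t)=1$ otherwise. Let $\hat l^v_t=1$ if $v\geq R(t)$ and $\hat l^v_t=0$ otherwise, and set $g=\hat e+\hat s-\hat l\geq0$. Choose $L^{\mathcal P}_t$ so that $\hat L_t=M+2$, and impose $L_t\in[M+1,M+2]$.

\emph{2. No shortfall can be carried forever.} Let $U^v_t=\zeta^v_t+\Delta q^v_t$, so that $U^v_{t+1}-U^v_t=\Delta l^v_t$. We claim that every infinite feasible trajectory satisfies
\begin{equation}\label{eq:short}
\textstyle\sum_vU^v_t\geq0\quad\text{at all times.}
\end{equation}
For each $v$ we have $\sum_{w\geq v}\Delta l^w_t\leq0$. If $R(t)\leq v$, this holds term by term. If $R(t)>v$, it follows from $\Delta L_t\leq0$ and $\Delta l^w_t\geq0$ for $w<v$. The bounded sequences $\sum_{w\geq v}U^w_t$ are thus nonincreasing. Hence each $U^v_t$ converges and $\Delta l^v_t\to0$.

At $\tau=0$ we have $\zeta^v=0$ and $\Delta s^v\leq0$, so $\Delta e^v\geq\Delta l^v$. At all other hours $\Delta e^v\geq0$. It follows that $\zeta^v_t\to0$. Since $\Delta q^v\geq0$ at $\tau=T-1$, the limit of $U^v_t$ is nonnegative. As $\sum_vU^v_t$ is nonincreasing, \eqref{eq:short} follows.

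\emph{3. The relay.} Let prosumer $v$ consume one unit less at time $t_{v-1}$. It repays this unit from its battery at time $t_{v-1}+T-1$, and restores the battery from the grid at time $t_v$. This respects its bounds on $\zeta$, $e$, $q$ and $s$. For $v<m$, the extra load at $t_v$ is offset by prosumer $v+1$. Both load limits hold there, because $R(t_v)=v+1$. The relay is thus feasible up to and including the state at time $t_m$.

If $M\leq T$, start from its state at time $1$. If $M>T$, start from its state at time $t_{-1}+1$. This state violates \eqref{eq:short} and admits a plan of at least $\Lambda-2$ steps. So $\K^N_t\neq\K^\infty_t$ at the starting time for all $N\leq\Lambda-2$, which proves (i).

\emph{4. Proof of (ii).} Let $N\leq t_m$. From $\hat x_0$, let prosumer 1 start a new relay at every multiple of $T$. One relay changes each variable at most once per hour of the day, so different relays never change the same variable at the same time. We obtain an $N$-step plan $z^\circ$ with $\Delta L_t=-1$ at all $t\in T\Z$ in the horizon, which is the least value allowed.

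Fix a constant symmetric tariff and add $P>0$ to $\rho_{2,t}$ for $t\in T\Z$. For any v-GNE $z^*$, inequality \eqref{eq:VI} gives
\[
0\leq F(z^*)^\top(z^\circ-z^*)\leq C-P\,(1+\Delta L^*_0),
\]
where $C$ is independent of $P$, of $z^*$ and of $N\leq t_m$. For $P>C$ we get $\Delta L^*_0<0$. The next state violates \eqref{eq:short}, so the RHG becomes infeasible in finite time. \hfill$\blacksquare$

\end{document}
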